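# Weakly Coupled Plants with Unreliable Uplinks: A Fourth-Moment Threshold for the Suboptimality of Decoupled Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Asghari and Nayyar found the optimal strategies for a system in which local controllers report to a remote controller over packet-dropping uplinks. Their solution requires dynamically decoupled plants. We ask how much any measurable strategy can gain over their strategies when a coupling of size $\varepsilon$ is added. We assume at least two plants, Gaussian noise, failure probabilities $p_n<1$, stabilizability and detectability.

Suppose the $p_n$ are below their critical thresholds, and let $\sigma_n$ be the spectral radius of the $n$-th local closed loop. If $p_n\sigma_n^4<1$ for all $n$, the gain is $O(\varepsilon^2)$. Otherwise, for every coupling outside a proper linear subspace, its exact order is $\varepsilon^{\gamma-2}$ times an explicit power of $\log(1/\varepsilon)$, where $\gamma\in(2,4]$ solves $\max_np_n\sigma_n^\gamma=1$. If $\gamma$ is also irrational, the optimal cost is not semialgebraic in $\varepsilon$, and stabilizing jump-linear strategies of any fixed size recover a vanishing fraction of the gain. At and above the thresholds, we give a lower bound on the divergence of the optimal cost as $\varepsilon\to0$, and an example that attains its order.

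## I. Introduction

Controllers for a network of plants are often designed as if the plants did not interact. The usual justification is that a neglected interaction of size $\varepsilon$ causes a loss of only order $\varepsilon^2$. This paper examines that rule when the controllers communicate over links that lose packets.

Our starting point is the decentralized networked control system (DNCS) of Ouyang, Asghari and Nayyar [1]. Each of $N$ plants has a local controller, which sends the plant's state to a remote controller over an unreliable uplink. Building on the finite horizon solution in [2], they identify a critical failure probability for each link. Below these thresholds, the optimal strategies are given by the Riccati equations of an auxiliary Markov jump linear system (MJLS) with $N+1$ modes. Related work treats two controllers by the maximum principle [3], gives a proof by completion of squares [4], and allows multiplicative noise [5]. The arguments in [1], [2], [4] use the conditional independence of the plants given the common information. Coupling destroys this property.

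Weak coupling has been studied extensively in the absence of packet drops. Expansions in the coupling parameter go back to [6], and quadratic suboptimality bounds for centralized control with a perturbed model are proved in [7]. The closest work to our question is that of Srikant and Başar [8], who construct asymptotic solutions for weakly coupled two-agent teams with nonclassical information. Koltai and Junge [9] show that the value function can change drastically if the coupling destabilizes the nominal feedback.

For lossy links, it is known that the required reliability depends on the moment to be bounded [10], that error covariances can have power-law tails [11], and that parallel links can enlarge the stability region of a Kalman filter [12]. We are not aware of earlier bounds on the loss caused by weak coupling in the DNCS of [1].

The coupled problem differs from the decoupled one in three ways:

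(i) A controller whose uplink is down can signal through the other plants. As in Witsenhausen's problem [13], a lower bound must therefore cover nonlinear strategies.

(ii) The estimation error may grow exponentially during an outage. After about $\log(1/\varepsilon)$ steps it becomes visible in the other plants, so the perturbation is not uniformly small.

(iii) The coupling generally changes the cost at first order in $\varepsilon$. A bound on the suboptimality must account for that term exactly.

### A. Contributions of the Paper

The following results assume Gaussian noise and Assumption 1 below.

1. Below the thresholds of [1], we prove a lower bound on the cost of every measurable strategy, for all plant dimensions and all small perturbations of the system matrices.

2. When $p_n\sigma_n^4\ge1$ for some link, we construct a strategy that matches this bound in order, for every coupling outside a proper subspace. Hence the quadratic rule holds for all couplings exactly when the nominal estimation errors have bounded fourth moments. It can fail even if each unstable plant is reachable by its own local controller.

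3. In the same regime, if the exponent $\gamma$ is irrational, no finite system of coupled Riccati equations with semialgebraic data describes the optimal cost. This limits the general method proposed in [1, Section VII-A].

4. At and above the thresholds, we show that the optimal cost diverges at least at an explicit rate as $\varepsilon\to0$. A two-plant example attains that rate.

### B. Organization

Section II fixes notation, and Section III states the problem. Section IV recalls the decoupled solution. Sections V and VI treat failure probabilities below and above the thresholds. Section VII discusses the method and its limits, and Section VIII concludes. The main proofs are in the Appendices.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The operator $\operatorname{vec}$ stacks vectors, and $X_{s:t}=(X_s,\dots,X_t)$. For random vectors and random sequences,
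$$\|Y\|_2^2=\mathbb E|Y|^2,\qquad \langle Y,Y'\rangle_T=\frac1{T+1}\sum_{t=0}^T\mathbb E[Y_t^\top Y'_t],\qquad \|Y\|_T^2=\langle Y,Y\rangle_T .$$

The letters $C,c$ denote positive constants that may change between lines. They never depend on $\varepsilon$, the strategy or the horizon. We write $f\asymp h$ if $ch\le f\le Ch$. All statements involving $\varepsilon$ concern sufficiently small $\varepsilon>0$.

A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by real polynomial inequalities.

### B. Operator Definitions

As in [1], let
$$\Psi(P,R,A,B)=-(R+B^\top PB)^{-1}B^\top PA,$$
$$\Omega(P,Q,R,A,B)=Q+A^\top P\big(A+B\Psi(P,R,A,B)\big).$$
The gain $K=\Psi(P,R,A,B)$ satisfies
$$RK+B^\top P(A+BK)=0. \tag{1}$$

## III. System Model and Problem Formulation

There are $N\ge2$ plants with states $X^n_t\in\mathbb R^{d_n}$, local controllers $C^1,\dots,C^N$, and a remote controller $C^0$. Put $X_t=\operatorname{vec}(X_t^{1:N})\in\mathbb R^d$, $U_t=\operatorname{vec}(U_t^{0:N})$ and $S_t=\operatorname{vec}(X_t,U_t)$. The dynamics are
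$$X_{t+1}=AX_t+BU_t+\varepsilon\Delta S_t+W_t,\qquad X_0=0. \tag{2}$$

The pair $(A,B)$ is decoupled: block $n$ of $AX_t+BU_t$ is $A^{nn}X_t^n+B^{nn}U_t^n+B^{n0}U_t^0$. The *coupling* $\Delta$ is any matrix with $|\Delta|\le1$, and we write $[A_\varepsilon\ B_\varepsilon]=[A\ B]+\varepsilon\Delta$. The vectors $W_t$ are i.i.d. $\mathcal N(0,\mathbf I)$.

A superscript $-n$ deletes the blocks with index $n$. In particular, $S^{-n}_t$ is $S_t$ without $X_t^n$ and $U_t^n$.

### A. Communication Model

The state of uplink $n$ is $\Gamma_t^n\in\{0,1\}$, with $\mathbb P(\Gamma_t^n=0)=p_n$. These variables are independent of one another and of the noise. The link outputs $Z_t^n=X_t^n$ if $\Gamma_t^n=1$, and $Z_t^n=\emptyset$ otherwise. Perfect downlinks give all link outputs to all controllers before they act.

### B. Information Structure and Cost

The controllers know
$$H_t^0=\{Z_{0:t}^{1:N},U^0_{0:t-1}\},\qquad H_t^n=H_t^0\cup\{X_{0:t}^n,U^n_{0:t-1}\}.$$
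A strategy $g$ chooses each $U_t^n$ as a Borel function of $H_t^n$. It may depend on $\varepsilon$ and $\Delta$. Thus $S_t$ is measurable with respect to $\mathcal F_t=\sigma(W_{0:t-1},\Gamma_{0:t})$.

The stage cost is $S_t^\top\bar QS_t$, where $\bar Q=\operatorname{diag}(Q,R)$, $Q\succeq0$ and $R\succ0$. Neither $Q$ nor $R$ needs to be block diagonal.

### C. Problem Formulation

Let $J_{\varepsilon,T}(g)=\sum_{t=0}^T\mathbb E^g[S_t^\top\bar QS_t]$ and $J_\varepsilon(g)=\limsup_{T}J_{\varepsilon,T}(g)/(T+1)$.

**Problem 1.** Determine the behavior of $J^*_\varepsilon=\inf_gJ_\varepsilon(g)$ as $\varepsilon\to0$, and compare it with the cost of the strategy that is optimal at $\varepsilon=0$.

The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $p_n<1$ for all $n$.

In [1], each $(A^{nn},(Q^{nn})^{1/2})$ is also assumed detectable. This follows from Assumption 1, since an undetectable eigenvector of $A^{nn}$, padded with zeros, is an undetectable eigenvector of $A$.

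## IV. Review of the Decoupled Problem

Let $\rho_n=\min_K\rho(A^{nn}+B^{nn}K)$. Let $\iota_n$ be the $d\times d_n$ matrix that embeds the state of plant $n$ in $\mathbb R^d$.

**Lemma 1** ([1, Theorem 2, Appendices F and J]). *The cost $J_0^*$ is finite if and only if $p_n\rho_n^2<1$ for all $n$. In that case there are positive semidefinite solutions of*
$$P^0=\Omega(P^0,Q,R,A,B),\qquad P^n=\Omega(\Lambda^n,Q^{nn},R^{nn},A^{nn},B^{nn}), \tag{3}$$
*where $\Lambda^n=(1-p_n)\iota_n^\top P^0\iota_n+p_nP^n$, with the following properties.*

*Put $K^0=\Psi(P^0,R,A,B)$ and $K^n=\Psi(\Lambda^n,R^{nn},A^{nn},B^{nn})$. Let $\bar K^n$ have $K^n$ in the block row of $U^n$ and zeros elsewhere. Put*
$$L_0=A+BK^0,\qquad L_n=A^{nn}+B^{nn}K^n,\qquad \sigma_n=\rho(L_n).$$
*Then $\rho(L_0)<1$ and $p_n\sigma_n^2<1$. The strategy $g^*$ given by*
$$U_t=K^0\hat X_t+\sum_{n=1}^N\bar K^n(X_t^n-\hat X_t^n),\qquad 
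\hat X^n_{t+1}=\Gamma^n_{t+1}X^n_{t+1}+(1-\Gamma^n_{t+1})\,\iota_n^\top L_0\hat X_t,$$
*with $\hat X_0=0$, is optimal for $\varepsilon=0$.*

We call the trajectory of $g^*$ at $\varepsilon=0$ *nominal* and mark it with a circle. All trajectories are built from the same $W$ and $\Gamma$. Let $\xi_t^n=X_t^{\circ n}-\hat X_t^{\circ n}$ be the nominal estimation error.

The *age* of link $n$ is defined by $a_0^n=0$ and $a^n_{t+1}=(1-\Gamma^n_{t+1})(a_t^n+1)$. It satisfies $\mathbb P(a_t^n=k)\le p_n^k$, and this probability equals $(1-p_n)p_n^k$ for $k<t$. Given the link states, $\xi^n_t$ is centered Gaussian with covariance $\Sigma_k^n$, where $k=a^n_t$ and
$$\Sigma^n_k=\sum_{j=0}^{k-1}L_n^j(L_n^j)^\top,\qquad v_k^n=\operatorname{tr}\Sigma_k^n .$$

## V. Weak Coupling Below the Critical Thresholds

In this section $p_n\rho_n^2<1$ for all $n$. We apply $g^*$, unchanged, to the coupled system and define
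$$\operatorname{Gap}(\varepsilon)=J_\varepsilon(g^*)-J^*_\varepsilon .$$
We address three questions.

- **(Q1)** How large can the gap be?
- **(Q2)** Is there a strategy that gains this much?
- **(Q3)** Can the gain be obtained with a fixed number of modes, as in the MJLS approach?

Call link $n$ *heavy* if $p_n\sigma_n^4\ge1$. A heavy link has $\sigma_n>1$ and
$$\gamma_n=\frac{\log(1/p_n)}{\log\sigma_n}\in(2,4].$$
Let $r_n$ be the largest size of a Jordan block of $L_n$ whose eigenvalue has modulus $\sigma_n$. If heavy links exist, let $\gamma$ be the smallest of their exponents, and let $r$ be the largest $r_n$ among those with $\gamma_n=\gamma$. Define
$$\varphi(\varepsilon)=\begin{cases}\varepsilon^2,&\text{if no link is heavy},\\ \varepsilon^2\,\big(\log\frac1\varepsilon\big)^{4r-3},&\text{if }\gamma=4,\\ \varepsilon^{\gamma-2}\,\big(\log\frac1\varepsilon\big)^{\gamma(r-1)},&\text{if }2<\gamma<4.\end{cases} \tag{4}$$

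### A. Answering Q1

We first bound what the other controllers can learn about plant $n$ during an outage. Bounding signaling by the energy it uses is a standard idea in team problems; see [14], [15].

System (2) is the decoupled system driven by the effective disturbance
$$\bar W_t=W_t+\varepsilon\Delta S_t .$$
Fix $n$ and $t$, and put $\tau=t-a_t^n$. Let $\omega=\operatorname{vec}(W^n_{\tau:t-1})$ be the noise of plant $n$ that has not been reported. Let $\mathcal O_t^n$ be the $\sigma$-field generated by $\Gamma_{0:t}$, $W_{0:\tau-1}$ and $\bar W^{-n}_{\tau:t-1}$.

**Lemma 2.** *For any strategy and any failure probabilities, $S_{0:\tau}$ and $S^{-n}_{\tau:t}$ are $\mathcal O_t^n$-measurable, and*
$$\mathbb E\Big[\big|\mathbb E[\omega\mid\mathcal O_t^n]\big|^2\ \Big|\ \Gamma_{0:t}\Big]\le\varepsilon^2\sum_{s=\tau}^{t-1}\mathbb E\big[|S_s|^2\mid\Gamma_{0:t}\big]. \tag{5}$$

*Proof.* See Appendix B. ∎

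A controller can enlarge the right side of (5) by signaling, but the cost charges it for doing so. Balancing the two effects answers Q1.

**Lemma 3.** *There are $C$ and $\varepsilon_0>0$, independent of $\Delta$, such that every strategy $g$ satisfies*
$$J_\varepsilon(g)\ge J_\varepsilon(g^*)-C\varphi(\varepsilon),\qquad 0<\varepsilon\le\varepsilon_0 .$$

*Proof.* See Appendix C. ∎

### B. Answering Q2 and Q3

**Definition 1.** A *jump-linear strategy with $M$ modes and order $\nu$* consists of:

- a mode $m_t\in\{1,\dots,M\}$, with $m_0$ fixed and $m_{t+1}$ a fixed function of $(m_t,\Gamma_{t+1})$;
- a common state $\eta^0_t$ and local states $\eta^n_t$, all in $\mathbb R^\nu$ and initially zero.

The pair $(U^0_t,\eta^0_{t+1})$ is linear in $(\eta_t^0,Z_t)$, with $\emptyset$ read as zero. The pair $(U^n_t,\eta^n_{t+1})$ is linear in $(\eta_t^0,\eta_t^n,Z_t,X_t^n)$. All coefficients are functions of $(m_t,\Gamma_t)$. The strategy is *stabilizing* if the noise-free closed loop tends to zero in mean square from every initial state and mode.

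The strategy $g^*$ has one mode and order $d$. Let $J_\varepsilon^{M,\nu}$ be the infimum of $J_\varepsilon$ over stabilizing jump-linear strategies with $M$ modes and order $\nu$. The coefficients may be tuned separately for each $\varepsilon$.

**Lemma 4.** *Suppose some link is heavy. There is a proper linear subspace $\mathcal V$ of coupling matrices with the following property. For each $\Delta\notin\mathcal V$ there is $c>0$ such that, for all small $\varepsilon$, some jump-linear strategy $g$ with $O(\log\frac1\varepsilon)$ modes and order $2d$ satisfies*
$$J_\varepsilon(g)\le J_\varepsilon(g^*)-c\,\varphi(\varepsilon).$$

*Proof.* See Appendix D, where $\mathcal V$ is given explicitly. ∎

**Lemma 5.** *For fixed $\Delta,M,\nu$, the functions $J_\varepsilon(g^*)$ and $\min\{J_\varepsilon(g^*),J_\varepsilon^{M,\nu}\}$ are semialgebraic for small $\varepsilon>0$. If some link is heavy and $\gamma$ is irrational, every semialgebraic function $f(\varepsilon)\ge J^*_\varepsilon$ satisfies*
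$$f(\varepsilon)\ge J_\varepsilon(g^*)-o(\varphi(\varepsilon)).$$

*Proof.* See Appendix E. ∎

### C. Summary of the Results Below the Thresholds

**Theorem 1.** *Consider system (2) with $N\ge2$ and Gaussian noise. Suppose Assumption 1 holds and $p_n\rho_n^2<1$ for all $n$.*

*(i) For every $\Delta$, $\operatorname{Gap}(\varepsilon)\le C\varphi(\varepsilon)$.*

*(ii) If some link is heavy, then $\operatorname{Gap}(\varepsilon)\asymp\varphi(\varepsilon)$ for every $\Delta$ outside a proper linear subspace $\mathcal V$. The constants may depend on $\Delta$.*

*(iii) If some link is heavy, $\gamma$ is irrational and $\Delta\notin\mathcal V$, then $J^*_\varepsilon$ is not semialgebraic on any interval $(0,\varepsilon_1)$. Moreover, for all $M$ and $\nu$,*
$$\liminf_{\varepsilon\to0}\frac{J_\varepsilon^{M,\nu}-J_\varepsilon^*}{\operatorname{Gap}(\varepsilon)}\ge1 .$$

*Proof.* Parts (i) and (ii) are Lemmas 3 and 4. If $J^*_\varepsilon$ were semialgebraic, Lemma 5 would give $\operatorname{Gap}=o(\varphi)$, contradicting (ii). The last assertion follows from (ii) and Lemma 5 with $f=\min\{J_\varepsilon(g^*),J_\varepsilon^{M,\nu}\}$. ∎

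**Corollary 1.** *Under the hypotheses of Theorem 1, $\operatorname{Gap}(\varepsilon)=O(\varepsilon^2)$ for every $\Delta$ if and only if $\sup_t\mathbb E|\xi_t^n|^4<\infty$ for every $n$. If some link is heavy, $\gamma<3$ and $\Delta\notin\mathcal V$, then $J_0^*-J_\varepsilon^*\asymp\varphi(\varepsilon)$. In that case the coupling lowers the optimal cost with infinite slope at $\varepsilon=0$.*

*Proof.* By conditional Gaussianity, the fourth moment is bounded exactly when $\sum_kp_n^k(v_k^n)^2<\infty$. By Lemma 8, this means that link $n$ is not heavy. The second assertion follows from $|J_\varepsilon(g^*)-J_0^*|\le C\varepsilon$, a consequence of Lemma 7(ii). ∎

**Example 1.** Let $Q=\mathbf I$ and $R=\mathbf I$, with scalar states and actions, and
$$X^1_{t+1}=2X^1_t+U^0_t+W^1_t,\qquad X^2_{t+1}=\varepsilon X^1_t+W_t^2 .$$
The threshold of [1] is $p_1=1/4$. Here $\sigma_1=2$, $\sigma_2=0$ and $\Delta\notin\mathcal V$ (see Appendix D). The gap is:

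- $O(\varepsilon^2)$ for $p_1<1/16$;
- of order $\varepsilon^2\log(1/\varepsilon)$ for $p_1=1/16$;
- of order $\varepsilon^{\log_2(1/p_1)-2}$ for $1/16<p_1<1/4$.

Every exponent in $(0,2)$ therefore occurs.

**Remark 1.** A link can be heavy even when [1] imposes no threshold on it. Add $U^1_t$ to the first equation of Example 1, and take $R^{11}=100$ and $p_1=1/8$. Then $\rho_1=0$. Deadbeat remote control gives $\iota_1^\top P^0\iota_1\le5$, and (3) gives $P^1\le1+4\Lambda^1$. Hence $\Lambda^1\le9$ and $\sigma_1=200/(100+\Lambda^1)\ge200/109$, so $p_1\sigma_1^4>1$.

## VI. Extension to Failure Probabilities at and Above the Thresholds

When $p_n\rho_n^2\ge1$, the decoupled problem has infinite cost. A coupling can make the cost finite by exposing plant $n$ to another link. Lemma 2 limits how small the cost can then be.

**Theorem 2.** *Consider system (2) with Gaussian noise under Assumption 1. Suppose $p_n\rho_n^2\ge1$ for some $n$, and let $\beta=\log(1/p_n)/\log\rho_n\in(0,2]$. There are $c,\varepsilon_0>0$ such that, for all $\Delta$ and $0<\varepsilon\le\varepsilon_0$,*
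$$J^*_\varepsilon\ge\begin{cases}c\log(1/\varepsilon),&\beta=2,\\ c\,\varepsilon^{\beta-2},&\beta<2.\end{cases}$$
*Example 1 attains these orders whenever $p_1\ge1/4$ and $4p_1p_2<1$.*

*Proof.* See Appendix F. ∎

## VII. Discussion

### A. Summary of the Approach

We expand the cost of an arbitrary strategy around the nominal trajectory. By (3), the terms linear in the deviation are of two kinds. Some carry a factor $\varepsilon$. The others pair the error $\xi^n_t$ with variables outside plant $n$, and Lemma 2 controls them. The construction in Lemma 4 exploits this second kind of term.

For a scalar heavy link, the exponent has a simple meaning. An outage long enough to produce an error of size $1/\varepsilon$ has probability of order $\varepsilon^\gamma$. Such an error can be seen in the other plants, and reacting to it saves a cost of order $\varepsilon^{-2}$.

### B. The Number of Modes

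Consider finitely many coupled Riccati equations whose data are semialgebraic in $\varepsilon$ and which have a unique positive semidefinite solution. By the Tarski–Seidenberg theorem [17], any cost given semialgebraically by that solution and $\varepsilon$ is semialgebraic in $\varepsilon$.

Under the hypotheses of Theorem 1(iii), no auxiliary MJLS of this kind gives $J^*_\varepsilon$, whether it has $N+1$ modes, $2^N$ modes, or any other fixed number. On the other hand, counting the length of an outage up to $O(\log\frac1\varepsilon)$ recovers a constant fraction of the gap.

### C. The Role of the Noise Distribution

The results of [1] do not require Gaussian noise, but Theorem 1(i) needs some restriction on the noise law. In Example 1, let $0<p_1<1/4$ and let the $W_t^n$ be independent random signs.

On the event $\{a_t^1=2,\ \Gamma_t^2=1\}$, the common information under $g^*$ contains
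$$X_t^2-\varepsilon\hat X^1_{t-1}=W^2_{t-1}+\varepsilon\xi^1_{t-1},\qquad \xi^1_{t-1}=\pm1 .$$
For $0<\varepsilon<1$, this number reveals $\xi^1_{t-1}$.

Claim 3 in Appendix D does not use Gaussianity. Apply it with $\psi_t=2D_1\xi^1_{t-1}$ on this event and $\psi_t=0$ elsewhere. In the notation of that claim, $\mathbb E[\psi_t^\top f_t]=\|\psi_t\|_2^2+O(\varepsilon)$. For $t\ge3$, $\|\psi_t\|_2$ is a positive constant, because (14) forces $D_1\ne0$. So the gap stays bounded away from zero as $\varepsilon\to0$.

## VIII. Conclusion

The thresholds of [1] decide whether the estimation errors can have bounded second moments. With Gaussian noise, the fourth moments of those errors decide whether the resulting strategies obey the quadratic rule under every weak coupling. When the rule fails, we found the exact order of the loss for almost every coupling. We have not determined the leading constant, or whether nonlinear strategies improve it. Above the thresholds, our lower bound is general, but we have matched it only in an example.

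## Appendix A: Preliminary Estimates

**Lemma 6.** *There is $C_0$ such that the following holds for all small $\varepsilon$ and all $\Delta$. If $x_0=0$, $x_{t+1}=A_\varepsilon x_t+B_\varepsilon u_t+e_t$ and $s_t=\operatorname{vec}(x_t,u_t)$, then*
$$\sum_{t=0}^T|s_t|^2\le C_0\sum_{t=0}^T\big(s_t^\top\bar Qs_t+|e_t|^2\big).$$

*Proof.* Choose $F$ with $\rho(A+FQ^{1/2})<1$ and write
$$x_{t+1}=(A+FQ^{1/2})x_t+\big(Bu_t-FQ^{1/2}x_t+\varepsilon\Delta s_t+e_t\big).$$
Young's convolution inequality and $R\succ0$ give
$$\sum|s_t|^2\le C\sum\big(s_t^\top\bar Qs_t+|e_t|^2+\varepsilon^2|s_t|^2\big).$$
For small $\varepsilon$, the last term can be moved to the left. ∎

In particular, $\sup_T\|S\|_T<\infty$ whenever $J_\varepsilon(g)<\infty$.

For the rest of this appendix, assume $p_n\rho_n^2<1$ for all $n$. Apply $g^*$ to the decoupled system with an arbitrary disturbance $e_t$ in place of $W_t$. Since
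$$A\iota_n+B\bar K^n=\iota_nL_n, \tag{6}$$
the estimate and the errors $\tilde X^n_t=X^n_t-\hat X^n_t$ obey
$$\begin{aligned}\tilde X^n_{t+1}&=(1-\Gamma^n_{t+1})(L_n\tilde X_t^n+e_t^n),\\ \hat X_{t+1}&=L_0\hat X_t+\sum_n\Gamma^n_{t+1}\iota_n(L_n\tilde X^n_t+e_t^n).\end{aligned} \tag{7}$$

Let $\chi_t=\operatorname{vec}(\hat X_t,\tilde X_t^{1:N})$. The state-action pair is a fixed linear function of $\chi_t$, and we denote the state-action sequence by $\mathcal He$. For given link states, $\mathcal H$ is linear, and $S^\circ=\mathcal HW$. A star marks the trajectory of $g^*$ on the coupled system, so that
$$S^*=\mathcal H(W+\varepsilon\Delta S^*). \tag{8}$$

**Lemma 7.** *(i) There is $\alpha\in(0,1)$ with the following property. If each $e_s$ is independent of $(\Gamma_{s+1},\Gamma_{s+2},\dots)$, then $\|\chi_t\|_2\le C\sum_{s<t}\alpha^{t-s}\|e_s\|_2$ and $\|\mathcal He\|_T\le C\|e\|_T$.*

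*(ii) $\sup_t\|\chi^\circ_t\|_2\le C$ and $\sup_t\|\chi_t^*-\chi_t^\circ\|_2\le C\varepsilon$.*

*(iii) $\mathbb E\big[\mathbf 1\{a^n_t=j\}\,|S_t^\circ|^2\big]\le Cp_n^j(1+v_j^n)$.*

*Proof.* (i) By (7), the disturbance $e_s^n$ is propagated by $L_n$ until the next delivery on link $n$, and by $L_0$ afterwards. Its coefficient in $\chi_{s+k}$ depends only on $\Gamma^n_{s+1:s+k}$. The mean square norm of this coefficient is at most
$$p_n^k|L_n^{k-1}|^2+\sum_{i=1}^kp_n^{i-1}|L_n^{i-1}|^2\,|L_0^{k-i}|^2\le C\alpha^{2k},$$
because $p_n\sigma_n^2<1$ and $\rho(L_0)<1$. Independence and the triangle inequality give the first bound. Young's inequality gives the second.

(ii) The first bound is (i) with $e=W$. The number $x_t=\max_{s\le t}\|\chi^*_s-\chi_s^\circ\|_2$ is finite. By (8) and (i), $x_t\le C\varepsilon(1+x_t)$, which gives the second bound.

(iii) Split $S^\circ$ into the responses to $W^1,\dots,W^N$. For $m\neq n$, the response to $W^m$ depends only on $(W^m,\Gamma^m)$. It is independent of $a^n_t$ and contributes at most $Cp_n^j$.

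In the response to $W^n$, the error $\xi^n_t$ contributes at most $Cp_n^jv_j^n$. On $\{a_t^n=j\}$, the estimate in that response equals $L_0^j$ times its value at time $t-j$. That value is independent of the $j$ subsequent failures, so the estimate contributes at most $Cp_n^j$. ∎

Define
$$\varphi_n(\varepsilon)=\sum_{k\ge1}p_n^kv_k^n\min\{1,\varepsilon^2v_k^n\},\qquad w^n_k=k^{2r_n-2}\sigma_n^{2k}.$$

**Lemma 8.** *If $\sigma_n\le1$, then $v^n_k$ grows at most polynomially. If $\sigma_n>1$, then $v^n_k\asymp w^n_k$ and $\sum_{j<k}(1+v^n_j)\le Cv^n_k$ for $k\ge1$. For a heavy link,*
$$\varphi_n(\varepsilon)\asymp\varepsilon^2\sum_{k=1}^{\kappa}p_n^k(w^n_k)^2,\qquad\kappa=\max\{k:\varepsilon^2v^n_k\le1\}\asymp\log\tfrac1\varepsilon . \tag{9}$$
*Finally, $\varphi_n\le C\varphi$ for all $n$, and $\varphi_n\asymp\varphi$ for a heavy link with $(\gamma_n,r_n)=(\gamma,r)$.*

*Proof.* The growth estimates follow from the Jordan form of $L_n$. If link $n$ is not heavy, then $\sum_kp_n^k(v^n_k)^2<\infty$, so $\varphi_n=O(\varepsilon^2)$.

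For a heavy link, $v^n_\kappa\asymp\varepsilon^{-2}$. Hence $\kappa\asymp\log(1/\varepsilon)$ and $\sigma_n^{-\kappa}\asymp\varepsilon\kappa^{r_n-1}$. Since $p_n\sigma_n^2<1$,
$$\sum_{k>\kappa}p_n^kv^n_k\asymp p_n^\kappa v^n_\kappa\asymp\varepsilon^2p_n^\kappa(v^n_\kappa)^2,$$
which proves (9).

If $\gamma_n=4$, then (9) has order $\varepsilon^2\kappa^{4r_n-3}$. If $\gamma_n<4$, the sum is comparable to its last term, and
$$\varphi_n\asymp\varepsilon^{-2}p_n^\kappa\asymp\varepsilon^{-2}\big(\varepsilon\kappa^{r_n-1}\big)^{\gamma_n}.$$
Comparison with (4) completes the proof. ∎

## Appendix B: Proof of Lemma 2

Condition on one of the finitely many link histories $\Gamma_{0:t}$. This fixes $\tau$ and leaves the law of $W$ unchanged.

The variables $S_{0:\tau}$ are functions of $W_{0:\tau-1}$. For each plant $m\ne n$,
$$X^m_{s+1}=A^{mm}X^m_s+B^{mm}U_s^m+B^{m0}U^0_s+\bar W_s^m .$$
For $\tau<s\le t$ we have $Z_s^n=\emptyset$. The information of every controller other than $C^n$ is then determined by $S_{0:\tau}$, $S^{-n}_{\tau:s-1}$ and $X_s^{-n}$. Measurability follows by induction on $s$.

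Let $\pi$ be the joint law of $(W_{0:\tau-1},\omega,\bar W^{-n}_{\tau:t-1})$, and let $\pi_0$ be the standard Gaussian law on the same space. Given $(W_{0:\tau-1},\omega)$, the sequences $W^{-n}_{\tau:s-1}$ and $\bar W^{-n}_{\tau:s-1}$ determine each other recursively, and they determine $S_s$. Conditionally on these variables, $\bar W_s^{-n}$ has law $\mathcal N(\varepsilon(\Delta S_s)^{-n},\mathbf I)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\pi\,\|\,\pi_0)\le\frac{\varepsilon^2}2\sum_{s=\tau}^{t-1}\mathbb E|S_s|^2 .$$

Applying the chain rule with $\omega$ last gives
$$\mathrm{KL}(\pi\,\|\,\pi_0)\ge\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\omega\mid\mathcal O^n_t)\,\|\,\mathcal N(0,\mathbf I)\big).$$
A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to $\mathcal N(0,\mathbf I)$. This is the Donsker–Varadhan inequality for the function $x\mapsto b^\top x$. Combining these bounds proves (5). ∎

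## Appendix C: Proof of Lemma 3

We may assume $J_\varepsilon(g)<\infty$, so that $\sup_T\|S\|_T<\infty$. Define
$$\delta=S-S^\circ,\qquad\bar\delta=S-\mathcal H\bar W=\delta-\varepsilon\mathcal H\Delta S .$$
The second deviation compares $g$ with $g^*$ under the same effective disturbance. By Lemma 7(i),
$$\|\bar\delta\|_T\le C(\|\delta\|_T+\varepsilon). \tag{10}$$

### A. Expanding the cost

**Claim 1.** *There are numbers $b_T$, independent of $g$, and fixed matrices $M_n$ whose block rows for $X^n$ and $U^n$ vanish, such that as $T\to\infty$,*
$$\Big|\frac{J_{\varepsilon,T}(g)}{T+1}-b_T-\langle\delta,\bar Q\delta\rangle_T-2\sum_n\langle\bar\delta,M_n\xi^n\rangle_T\Big|\le C\varepsilon\|\delta\|_T+o(1).$$

*Proof.* Define the costate $\lambda_t=P^0\hat X^\circ_t+\sum_n\iota_nP^n\xi_t^n$. By (7),
$$\mu_t:=\mathbb E[\lambda_{t+1}\mid\mathcal F_t]=P^0L_0\hat X_t^\circ+\sum_n\Pi_nL_n\xi_t^n,$$
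where $\Pi_n=(1-p_n)P^0\iota_n+p_n\iota_nP^n$. Note that $\iota_n^\top\Pi_n=\Lambda^n$. Consider the residual
$$q_t=\operatorname{vec}\big(QX^\circ_t+A^\top\mu_t-\lambda_t,\ RU_t^\circ+B^\top\mu_t\big).$$
Its coefficient of $\hat X^\circ_t$ is zero by (1) and (3). Hence $q_t=\sum_nM_n\xi_t^n$ for fixed matrices $M_n$. Because $(A,B)$ is decoupled, the block rows of $M_n$ for $X^n$ and $U^n$ are
$$Q^{nn}+(A^{nn})^\top\Lambda^nL_n-P^n\qquad\text{and}\qquad R^{nn}K^n+(B^{nn})^\top\Lambda^nL_n .$$
Both vanish, again by (1) and (3).

The state part of $\delta$ satisfies $\delta^X_0=0$ and $\delta^X_{t+1}=[A\ B]\delta_t+\varepsilon\Delta S_t$. Thus $\delta^X_{t+1}$ is $\mathcal F_t$-measurable, and $\mathbb E[\lambda_{t+1}^\top\delta^X_{t+1}]=\mathbb E[\mu_t^\top\delta^X_{t+1}]$. It follows that
$$\mathbb E[\delta_t^\top\bar QS_t^\circ]=\mathbb E\big[q_t^\top\delta_t+\varepsilon\mu_t^\top\Delta S_t+\lambda_t^\top\delta^X_t-\lambda_{t+1}^\top\delta^X_{t+1}\big].$$

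Average this over $0\le t\le T$. The last two terms telescope to $o(1)$, because $\|\lambda_{T+1}\|_2\le C$ and $\|\delta^X_{T+1}\|_2\le C(1+\sqrt{T+1}\,\|S\|_T)$. Substituting $\delta=\bar\delta+\varepsilon\mathcal H\Delta S$ on the right gives
$$\langle\delta,\bar QS^\circ\rangle_T=\langle q,\bar\delta\rangle_T+\varepsilon\ell_T(S)+o(1),$$
where $\ell_T(Y)=\langle\mu,\Delta Y\rangle_T+\langle q,\mathcal H\Delta Y\rangle_T$.

The functional $\ell_T$ is linear and does not depend on $g$. By Lemma 7, $|\ell_T(\delta)|\le C\|\delta\|_T$. The claim follows by expanding $\langle S,\bar QS\rangle_T$ and taking $b_T=\langle S^\circ,\bar QS^\circ\rangle_T+2\varepsilon\ell_T(S^\circ)$. ∎

### B. Bounding the information terms

Let $\check\xi^n_t=\mathbb E[\xi^n_t\mid\mathcal O^n_t]$.

**Claim 2.** *For every $\eta\in(0,1]$, with $C$ independent of $\eta$,*
$$\|\check\xi^n\|_T^2\le C\big(\varphi(\varepsilon)/\eta+\eta\|\delta\|_T^2\big).$$

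*Proof.* We drop the index $n$, except in $\varphi_n$. When $a_t=k$, the error is $\xi_t=[L^{k-1}\ \cdots\ L\ \ \mathbf I]\,\omega$. This matrix has squared norm at most $v_k$. Lemma 2 and Jensen's inequality give
$$\mathbb E\big[|\check\xi_t|^2\mid\Gamma_{0:t}\big]\le v_k\min\Big\{1,\ \varepsilon^2\sum_{s=t-k}^{t-1}\mathbb E\big[|S_s|^2\mid\Gamma_{0:t}\big]\Big\}. \tag{11}$$

Let $\mathcal K=\{k:\varepsilon^2v_k\le\eta\}$. For $k\notin\mathcal K$, use the first entry of the minimum. These ages contribute at most $\sum_{k\notin\mathcal K}p^kv_k\le\varphi_n/\eta$ to $\|\check\xi\|_T^2$.

For $k\in\mathcal K$, use the second entry and exchange the sums over $t$ and $s$. Given $\mathcal F_s$ with $a_s=j$, the outage continues to age $k$ with probability $p^{k-j}$. These ages therefore contribute at most
$$\frac1{T+1}\sum_{s=0}^T\mathbb E\big[h(a_s)|S_s|^2\big],\qquad h(j)=\varepsilon^2\sum_{k\in\mathcal K,\ k>j}p^{k-j}v_k\le\frac\eta{1-p}.$$

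Now use $|S_s|^2\le2|\delta_s|^2+2|S_s^\circ|^2$. The first part contributes at most $C\eta\|\delta\|_T^2$. For the second, Lemma 7(iii) gives
$$\mathbb E\big[h(a_s)|S^\circ_s|^2\big]\le C\varepsilon^2\sum_{k\in\mathcal K}p^kv_k\sum_{j<k}(1+v_j).$$
By Lemma 8, this is $O(\varepsilon^2)$ if $\sigma\le1$ and $O(\varphi_n)$ if $\sigma>1$. Both are $O(\varphi)$. ∎

### C. Completing the proof

The sequence $\mathcal H\bar W$ is a trajectory of the decoupled system, driven by $\bar W$ under an admissible strategy. The induction in Appendix B applies to it as well as to $S$. Hence $\bar\delta_t^{-n}$ is $\mathcal O^n_t$-measurable. Only this part of $\bar\delta_t$ meets the nonzero rows of $M_n$, so
$$\langle\bar\delta,M_n\xi^n\rangle_T=\langle\bar\delta,M_n\check\xi^n\rangle_T .$$

Put $x=\|\delta\|_T$. Since $\delta^X_{t+1}=[A_\varepsilon\ B_\varepsilon]\delta_t+\varepsilon\Delta S_t^\circ$, Lemma 6 gives $\langle\delta,\bar Q\delta\rangle_T\ge x^2/C_0-C\varepsilon^2$. Claims 1 and 2, together with (10), now yield
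$$\frac{J_{\varepsilon,T}(g)}{T+1}-b_T\ge\frac{x^2}{C_0}-C\varepsilon^2-C\varepsilon x-C(x+\varepsilon)\big(\sqrt{\varphi/\eta}+\sqrt\eta\,x\big)-o(1).$$

Fix $\eta$ with $C\sqrt\eta\le1/(2C_0)$. As $\varepsilon^2\le\varphi$, the right side is at least
$$\frac{x^2}{2C_0}-C\sqrt\varphi\,x-C\varphi-o(1)\ \ge\ -C'\varphi-o(1).$$
Thus $J_\varepsilon(g)\ge\limsup_Tb_T-C'\varphi$.

For $g=g^*$, we have $\bar\delta=0$ by (8), and $\|\delta\|_T\le C\varepsilon$ by Lemma 7(ii). Claim 1 then gives $J_\varepsilon(g^*)\le\limsup_Tb_T+C\varepsilon^2$. Subtracting proves the lemma. The coupling entered the constants only through $|\Delta|\le1$. ∎

## Appendix D: Proof of Lemma 4

Constants in this appendix may depend on $\Delta$.

### A. Correcting $g^*$ with common information

The derivative of $P\mapsto P-\Omega(P,Q,R,A,B)$ at $P^0$ is the invertible map $Y\mapsto Y-L_0^\top YL_0$. By the implicit function theorem, the centralized equation $P_\varepsilon=\Omega(P_\varepsilon,Q,R,A_\varepsilon,B_\varepsilon)$ has a symmetric solution $P_\varepsilon=P^0+O(\varepsilon)$.

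Its gain $K_\varepsilon=K^0+O(\varepsilon)$ stabilizes $(A_\varepsilon,B_\varepsilon)$, so $P_\varepsilon\succeq0$ by the closed-loop Lyapunov equation. Put $R_\varepsilon=R+B_\varepsilon^\top P_\varepsilon B_\varepsilon\succeq R$, and define
$$f_t=U^*_t-K_\varepsilon X_t^*,\qquad D_m=\bar K^m-K^0\iota_m,\qquad f_t^\circ=\sum_mD_m\xi^m_t .$$
Since $f^\circ_t=U^\circ_t-K^0X^\circ_t$, Lemma 7(ii) gives $\|f_t-f_t^\circ\|_2\le C\varepsilon$.

**Claim 3.** *Let $\psi_t$ be a function of the link outputs $Z^*_{0:t}$ of the starred trajectory, with $\sup_t\|\psi_t\|_2<\infty$. For every $\theta>0$ there is a strategy $g$ with*
$$J_\varepsilon(g)\le J_\varepsilon(g^*)-\liminf_{t\to\infty}\Big(2\theta\,\mathbb E[\psi_t^\top f_t]-\theta^2|R^{-1}|\,\|\psi_t\|_2^2\Big).$$

*Proof.* Define
$$\Xi_0=0,\qquad V_t=K_\varepsilon\Xi_t-\theta R_\varepsilon^{-1}\psi_t,\qquad\Xi_{t+1}=A_\varepsilon\Xi_t+B_\varepsilon V_t .$$
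Each controller subtracts the appropriate block of $\Xi_t$ from every state it observes or receives. It runs $g^*$ on the results and adds its own block of $V_t$.

By induction, $X_t=X^*_t+\Xi_t$ and $U_t=U_t^*+V_t$, and the variables $Z_t^*,V_t,\Xi_{t+1}$ are functions of $H_t^0$. The strategy is therefore admissible. Its state is bounded in mean square, and
$$U_t-K_\varepsilon X_t=f_t-\theta R_\varepsilon^{-1}\psi_t .$$

For this strategy and for $g^*$, the usual completion of squares gives
$$J_{\varepsilon,T}=(T+1)\operatorname{tr}P_\varepsilon+\sum_{t=0}^T\mathbb E\big|R_\varepsilon^{1/2}(U_t-K_\varepsilon X_t)\big|^2-\mathbb E[X_{T+1}^\top P_\varepsilon X_{T+1}].$$
The last term is bounded in $T$. Subtracting the two identities proves the claim. ∎

### B. Choosing the correction

Fix a heavy link $n$ with $(\gamma_n,r_n)=(\gamma,r)$, and drop its index from $p,\sigma,L,D,\Sigma_k,v_k,w_k,a_t,\xi_t$. Let $\kappa$ be as in (9). Define
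$$G=\Big(\Delta\begin{bmatrix}\iota_n\\ \bar K^n\end{bmatrix}\Big)^{-n},\qquad N_k=DL\Sigma_{k-1}G^\top,$$
where the superscript deletes the rows of plant $n$. Note that $|N_k|_F\le Cv_k$.

Let $\mathcal E_t$ be the event that $2\le a_t\le\kappa$ and that all links other than $n$ deliver at times $t-1$ and $t$. On $\mathcal E_t$, the vector
$$Y_t=\big(X^*_t-(A_\varepsilon+B_\varepsilon K^0)\hat X^*_{t-1}\big)^{-n}$$
is a function of $Z^*_{0:t}$. By (6), it equals $W^{-n}_{t-1}+\varepsilon G\tilde X^{*n}_{t-1}$. We choose
$$\psi_t=\varepsilon N_{a_t}Y_t\ \text{ on }\mathcal E_t,\qquad\psi_t=0\ \text{ elsewhere}.$$

The resulting strategy is jump-linear with common state $(\hat X^*_{t-1},\Xi_t)$. Its mode records $\min\{a_t,\kappa+1\}$ and two delivery indicators for the other links. It therefore has order $2d$ and at most $4(\kappa+2)$ modes.

Define $\psi_t^\circ$ in the same way from $Y_t^\circ=W^{-n}_{t-1}+\varepsilon G\xi_{t-1}$. On $\mathcal E_t$ we have $f^\circ_t=D(L\xi_{t-1}+W^n_{t-1})$. Given a link history in $\mathcal E_t$ with $a_t=k$,
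$$\mathbb E[f_t^\circ Y_t^{\circ\top}\mid\Gamma_{0:t}]=\varepsilon N_k,\qquad\operatorname{cov}(Y_t^\circ\mid\Gamma_{0:t})=\mathbf I+\varepsilon^2G\Sigma_{k-1}G^\top\preceq C\mathbf I .$$
Hence, for $t>\kappa$, we have $\|\psi_t^\circ\|_2^2\le C\varphi$ and
$$\mathbb E[\psi_t^{\circ\top}f_t^\circ]=(1-p)\prod_{m\ne n}(1-p_m)^2\cdot\varepsilon^2\sum_{k=2}^\kappa p^k|N_k|_F^2 . \tag{12}$$

To pass from $\psi^\circ_t$ to $\psi_t$, note that
$$|\psi_t-\psi_t^\circ|\le C\,\mathbf 1_{\mathcal E_t}\,\varepsilon^2v_{a_t}\,|\tilde X^{*n}_{t-1}-\xi_{t-1}|,$$
and that $\varepsilon^2v_{a_t}\le1$ on $\mathcal E_t$. Lemma 7(ii) gives $\|\psi_t-\psi_t^\circ\|_2\le C\varepsilon$, so $\|\psi_t\|_2^2\le C\varphi$. The Cauchy–Schwarz inequality gives
$$\big|\mathbb E[(\psi_t-\psi_t^\circ)^\top f_t^\circ]\big|\le C\varepsilon\Big(\sum_{k\le\kappa}p^k\varepsilon^4v_k^3\Big)^{1/2}\le C\varepsilon\sqrt\varphi,$$
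and also $|\mathbb E[\psi_t^\top(f_t-f_t^\circ)]|\le C\varepsilon\sqrt\varphi$.

We show below that, outside a proper subspace of couplings,
$$\varepsilon^2\sum_{k=2}^\kappa p^k|N_k|_F^2\ge c\,\varphi(\varepsilon). \tag{13}$$
Given (12) and (13), the improvement in Claim 3 is at least $2\theta(c\varphi-C\varepsilon\sqrt\varphi)-C\theta^2\varphi$. Since a heavy link exists, $\varepsilon=o(\sqrt\varphi)$. A small fixed $\theta$ then proves the lemma.

### C. Proof of (13)

By the Jordan form, there are a finite set $\mathcal Z$ of complex numbers of modulus one and matrices $F_z$ such that
$$L^j(L^j)^\top=w_j\Big(\sum_{z\in\mathcal Z}z^jF_z+o(1)\Big).$$
Since $\sigma>1$, summing over $j<k$ gives
$$\Sigma_k=w_k\Big(\sum_{z\in\mathcal Z}z^kT_z+o(1)\Big),\qquad T_z=\frac{F_z}{\sigma^2z-1}.$$
The matrix $G$ is linear in $\Delta$, so
$$\mathcal V=\{\Delta:\ DLT_zG^\top=0\text{ for all }z\in\mathcal Z\}$$
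is a linear subspace.

To see that $\mathcal V$ is proper, rewrite (6) as
$$\iota_nL=L_0\iota_n+BD. \tag{14}$$
Thus $\iota_nL^j$ is the state of a stable system with matrix $L_0$ and input $BDL^j$. Young's inequality gives
$$v_k\le C\Big(1+\sum_{j=1}^k|DL^j|_F^2\Big)=C\big(1+\operatorname{tr}(DL\Sigma_kL^\top D^\top)\big).$$
As $v_k\asymp w_k\to\infty$, some $DLT_z$ is nonzero. Since $N\ge2$, the matrix $G$ has at least one row, and the map $\Delta\mapsto G$ is onto. Hence $\mathcal V$ is proper. If $d_n=1$, then $\mathcal V=\{\Delta:G=0\}$. In Example 1, $G=1$.

Let $\Delta\notin\mathcal V$. The Vandermonde matrix of $\mathcal Z$ is invertible and $|z|=1$ on $\mathcal Z$. Therefore, for every $j$,
$$\sum_{k=j}^{j+|\mathcal Z|-1}\Big|\sum_zz^kDLT_zG^\top\Big|_F^2\ge c\sum_z|DLT_zG^\top|_F^2>0 .$$
So every sufficiently late window of $|\mathcal Z|$ consecutive indices contains a $k$ with $|N_k|_F\ge cw_k$. Consecutive terms of the sequence $p^kw_k^2$ have ratios bounded above and below. It follows that
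$$\sum_{k=2}^\kappa p^k|N_k|_F^2\ge c\sum_{k=1}^\kappa p^kw_k^2-C .$$
The sum on the right diverges as $\varepsilon\to0$, because $p\sigma^4\ge1$. Now (13) follows from Lemma 8. ∎

## Appendix E: Proof of Lemma 5

Fix one of the finitely many mode update rules and initial modes. The closed loop is an MJLS with Markov chain $(m_t,\Gamma_t)$. The distribution $\pi_t$ of this chain depends neither on $\varepsilon$ nor on the controller coefficients. Let $\bar\pi$ be its Cesàro limit.

The second moments of the closed-loop state, restricted to each value of the chain, form a vector $y_t$ with
$$y_{t+1}=\mathcal Ty_t+\mathcal B\pi_t .$$
Here $\mathcal T$ is polynomial in $\varepsilon$ and the coefficients, and $\mathcal B$ is constant. The strategy is stabilizing if and only if $\rho(\mathcal T)<1$ [16, Theorem 3.9], which is a semialgebraic condition.

For a stabilizing strategy, the Cesàro limit of $y_t$ is $(\mathbf I-\mathcal T)^{-1}\mathcal B\bar\pi$. Its cost is therefore rational in $\varepsilon$ and the coefficients. By (7) and Lemma 1, $g^*$ is stabilizing at $\varepsilon=0$. It remains so for small $\varepsilon$, by continuity of $\rho(\mathcal T)$. The Tarski–Seidenberg theorem [17] shows that infima over semialgebraic families are semialgebraic. This proves the first assertion.

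For the second, we use Puiseux expansions, as Bewley and Kohlberg [18] did for stochastic games. A semialgebraic function on $(0,\varepsilon_1)$ either vanishes near $0$, or is asymptotic to $b\varepsilon^s$ with $b\ne0$ and $s$ rational [17].

Apply this to $h(\varepsilon)=J_\varepsilon(g^*)-f(\varepsilon)$. If $h$ vanishes near $0$ or $b<0$, there is nothing to prove. If $b>0$, Lemma 3 gives $h\le C\varphi$, so $s\ge\gamma-2$ by (4). Since $\gamma$ is irrational, $s>\gamma-2$, and $h=o(\varphi)$. ∎

## Appendix F: Proof of Theorem 2

### A. The lower bound

Write $p=p_n$ and $\rho=\rho_n>1$. By pole placement, $\rho$ is the modulus of an unreachable eigenvalue $\lambda$ of $(A^{nn},B^{nn})$. Choose a complex unit row vector $y$ with $yA^{nn}=\lambda y$ and $yB^{nn}=0$. Put $u_k=\sum_{j<k}\rho^{2j}$.

Let $g$ have finite cost, and fix $\tau\ge1$. The event $\mathcal A_j=\{a^n_{\tau+j}=j\}$ has probability $(1-p)p^j$. Define $z_j\ge0$ by
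$$z_j^2=\mathbb E\big[|S_{\tau+j}|^2\mid\mathcal A_j\big].$$
Future link states are independent of $\mathcal F_{\tau+j}$. Conditioning on $\mathcal A_k$ with $k\ge j$ therefore gives the same value.

On $\mathcal A_k$, the quantity $yX^n_{\tau+k}$ is the sum of three terms:

- a linear function of $X^n_\tau$ and $U^0_{\tau:\tau+k-1}$, which is measurable with respect to $\mathcal O=\mathcal O^n_{\tau+k}$ by Lemma 2;
- the noise term $\zeta=\sum_{j<k}\lambda^{k-1-j}yW^n_{\tau+j}$, which is a linear functional of $\omega$ of norm $\sqrt{u_k}$;
- the coupling term $\varepsilon\sum_{j<k}\lambda^{k-1-j}y\,\iota_n^\top\Delta S_{\tau+j}$.

Work in $L^2$ conditionally on $\mathcal A_k$, and apply the contraction $\mathrm{Id}-\mathbb E[\,\cdot\mid\mathcal O]$. Since $\rho^{k-1-j}\le\sqrt{u_k}$,
$$\|\zeta-\mathbb E[\zeta\mid\mathcal O]\|_2\le z_k+\varepsilon\sqrt{u_k}\sum_{j<k}z_j .$$
Lemma 2 also gives $\|\mathbb E[\zeta\mid\mathcal O]\|_2\le\varepsilon\sqrt{u_k}\sum_{j<k}z_j$. As $\|\zeta\|_2=\sqrt{u_k}$, we obtain
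$$z_k\ge\sqrt{u_k}\,\Big(1-2\varepsilon\sum_{j<k}z_j\Big). \tag{15}$$

Fix an integer $K\ge1$. If $\sum_{j<K}z_j\le1/(4\varepsilon)$, then (15) gives $z_k^2\ge u_k/4$ for all $k\le K$. Otherwise, the Cauchy–Schwarz inequality gives
$$\sum_{j<K}p^jz_j^2\ge\frac{1}{16\varepsilon^2\sum_{j<K}p^{-j}}\ge\frac{(1-p)p^K}{16\varepsilon^2}.$$
In both cases,
$$\sum_{j=0}^Kp^jz_j^2\ge\Theta_K:=\min\Big\{\frac14\sum_{k=1}^Kp^ku_k,\ \frac{(1-p)p^K}{16\varepsilon^2}\Big\}.$$

Sum this over $1\le\tau\le T-K$. Each pair of a time and an age occurs at most once, so
$$\sum_{t=0}^T\mathbb E|S_t|^2\ge(T-K)(1-p)\Theta_K .$$
Lemma 6 with $e=W$ then gives $J_\varepsilon(g)\ge(1-p)\Theta_K/C_0-d$.

If $\beta<2$, take $K=\lceil\log_\rho(1/\varepsilon)\rceil$. Then $p^K\asymp\varepsilon^\beta$ and $u_K\asymp\varepsilon^{-2}$, so $\Theta_K\ge c\,\varepsilon^{\beta-2}$.

If $\beta=2$, take $K=\lceil\frac12\log_\rho(1/\varepsilon)\rceil$. Then $p^ku_k\ge\rho^{-2}$ for $k\ge1$ and $p^K\varepsilon^{-2}\asymp\varepsilon^{-1}$, so $\Theta_K\ge c\log(1/\varepsilon)$.

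### B. Tightness in Example 1

Let $K=\lceil\log_2(1/\varepsilon)\rceil$ and set the local actions to zero. The remote controller applies $U_t^0=-2\hat x_t$, where $\hat x_0=0$ and
$$\hat x_t=\begin{cases}X_t^1,&\text{if }\Gamma_t^1=1,\\ 2X_t^2/\varepsilon+U^0_{t-1},&\text{if }a_t^1>K\text{ and }\Gamma^2_t=1,\\ 2\hat x_{t-1}+U^0_{t-1},&\text{otherwise.}\end{cases}$$
Let $e_t=X_t^1-\hat x_t$. In the second case, $e_t=W^1_{t-1}-2W^2_{t-1}/\varepsilon$.

The conditional moments $h_k=\mathbb E[e_t^2\mid a_t^1=k]$ do not depend on $t\ge k$. They satisfy $h_k\le4^k$ for $k\le K$, and
$$h_k\le4p_2h_{k-1}+5\varepsilon^{-2}\qquad\text{for }k>K .$$
Multiply by $p_1^k$ and sum. Since $4p_1p_2<1$,
$$\sup_t\mathbb E e_t^2\le C\Big(\sum_{k\le K}(4p_1)^k+p_1^K\varepsilon^{-2}\Big).$$
The right side is $O(\log\frac1\varepsilon)$ if $p_1=1/4$, and $O(\varepsilon^{\beta-2})$ if $p_1>1/4$.

Finally, $X^1_{t+1}=2e_t+W^1_t$, $U_t^0=-2(X_t^1-e_t)$ and $X^2_{t+1}=\varepsilon X^1_t+W_t^2$. The cost is therefore at most $C(1+\sup_t\mathbb Ee_t^2)$, which matches the lower bound in order. ∎
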